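\documentclass[12pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bA}{{\boldsymbol A}}
\newcommand{\bB}{{\boldsymbol B}}
\newcommand{\bC}{{\boldsymbol C}}
\newcommand{\bE}{{\boldsymbol E}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bV}{{\boldsymbol V}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bPhi}{{\boldsymbol \Phi}}
\newcommand{\bSigma}{{\boldsymbol \Sigma}}
\newcommand{\bDelta}{{\boldsymbol \Delta}}
\newcommand{\bzero}{{\boldsymbol 0}}

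\title{A Short Proof of Posterior Concentration for Bayesian Vertical Federated Reduced-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vertical federated learning, several sites hold different variables on the same subjects. The \emph{BayesVFLReg} method of Halverson, Guha, Bernard and Guhaniyogi fits a reduced-rank regression with a horseshoe prior to random sketches of such data. Their main theorem says that its fractional posterior concentrates around the true density. We give a short, self-contained proof. The prior dominates a multiple of a probability measure whose mean is the true coefficient matrix. Averaging over this measure cancels the noise, so the posterior denominator has a lower bound valid for every data set, and one application of Markov's inequality gives the theorem. The argument needs no small-ball theorem, Kullback--Leibler neighborhood or variance bound for the log-likelihood, and it makes the failure probability exponentially small. We also show that the printed R\'enyi statement is false without a constant and two growth conditions on which its original proof relies. Our bound holds under the printed assumptions alone, and gives the stated rate under these conditions.
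\end{abstract}

\section{Introduction}

Vertical federated learning (VFL) concerns data whose columns are divided among sites that cannot pool them. We consider the multivariate regression
\begin{equation}\label{eq:model}
\bY=\bX\bC^*+\bE,
\end{equation}
with $n$ subjects, $P$ features and $Q$ responses, where the $P\times Q$ matrix $\bC^*$ has low rank and few nonzero rows. Bayesian regression on randomly sketched data was studied for a single response by \citet{geppert} and \citet{gs}. \citet{hgbg}, henceforth HGBG, use sketches to fit (\ref{eq:model}) in the VFL setting. Their main result, Theorem~5.3, bounds the fractional posterior probability that the fitted density is far from the truth in R\'enyi divergence. Their Theorem~5.4 is a Hellinger version.

Fractional posteriors are known to concentrate once the prior puts enough mass near the truth \citep{wh,zhang,bpy}, so the difficulty lies with the prior. HGBG import a prior mass bound from Lemma~S5 in the supplement to \citet{cbm}, which builds on a small-ball theorem for the horseshoe and extends it to a product of random matrices. They convert this into a bound for a Kullback--Leibler (KL) neighborhood. Following \citet{bpy}, they then compute the variance of the log-likelihood ratio, control the posterior denominator by Chebyshev's inequality, and control the numerator on a second event. We know of no other proof. General PAC-Bayes inequalities \citep{bpy,ar} can replace the last stage, but they leave the analysis of the prior to be done.

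\subsection{Our Proposal and Contributions}

We never estimate the prior mass of a neighborhood of $\bC^*$. Given its scales, the prior on the two matrix factors is a product of normal densities. A one-line inequality recenters these densities at the truth, and Jensen's inequality then bounds the denominator \emph{deterministically}. This one lemma replaces both lemmas of HGBG and the results they import. What remains is a Gaussian integral and Markov's inequality.

Several ingredients have precedents. \citet{csv} use Jensen's inequality and symmetry to bound the denominator, for all data, under a spike-and-Laplace prior. Comparing the prior with a measure centered at the target is a PAC-Bayes device, used by \citet{dt} for heavy-tailed priors and by \citet{alquier} and \citet{ar} for matrix factors. Taking a small global scale, with large local scales on the support, is the usual treatment of the horseshoe, as in \citet{cbm}. Our contribution is to combine these ideas in a pointwise minorization of the hierarchical prior.

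One point about scope should be made plainly. Read literally, Theorem~5.3 of HGBG is false, and Proposition~\ref{prop:need} gives counterexamples. Its proof relies on two unstated growth conditions and drops a constant. We prove a bound under the printed assumptions alone. From it we deduce the theorem with these three items restored, and we show that none of them can be omitted. We also obtain the literal statement in an ultra-high-dimensional regime, and the Hellinger theorem exactly as printed.

Section~\ref{sec:method} recalls the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the entire proof. The counterexamples, which that proof does not use, are in Appendix~\ref{app:examples}.

\section{Vertical Federated Learning for Multivariate Regression}\label{sec:method}

\subsection{Step 1: Sketch Construction at Each Site}

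The sites multiply their columns by a common matrix $\bPhi\in\R^{m\times n}$, so that a server receives $\bY_{\bPhi}=\bPhi\bY$ and $\bX_{\bPhi}=\bPhi\bX$. The \emph{Gaussian sketch} has independent $N(0,1/n)$ entries. As in the proofs of HGBG, we regard $\bPhi$ and $\bX$ as fixed and set the error variances to one.

\subsection{Step 2: Reduced-Rank Regression at the Central Server}

The server treats the entries of $\bY_{\bPhi}-\bX_{\bPhi}\bC$ as independent standard normals. Write $p_{\bC}$ for this fitted density. The prior $\Pi_0$ sets $\bC=\bB\bA^\top$, where $\bA\in\R^{Q\times Q}$ has independent $N(0,1)$ entries. Independently, the columns of $\bB\in\R^{P\times Q}$ have horseshoe priors \citep{cps}:
\[
b_{p,q}\mid\lambda,\tau\overset{\mathrm{ind}}{\sim}N(0,\sigma_{p,q}^2),\qquad \sigma_{p,q}=\lambda_{p,q}\tau_q,\qquad \lambda_{p,q},\tau_q\overset{\mathrm{iid}}{\sim}\nu .
\]
Here $\nu$ is the half-Cauchy law, with density $2/\{\pi(1+x^2)\}$ on $(0,\infty)$.

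\section{Theoretical Guarantees for BayesVFLReg}\label{sec:theory}

\subsection{Notations and Framework}

\subsubsection{Divergence Measures}

Fix $\alpha\in(0,1)$. The R\'enyi divergence and the squared Hellinger distance are
\[
D_\alpha(p,q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad h^2(p,q)=\int(\sqrt p-\sqrt q)^2 .
\]
We write $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

\subsubsection{Data Generating Model}

The entries of $\bE$ are independent standard normals. Thus $\bY_{\bPhi}=\bX_{\bPhi}\bC^*+\bW$, where $\bW=\bPhi\bE$ has independent $N(\bzero,\bSigma)$ columns and $\bSigma=\bPhi\bPhi^\top$. Let $p_*$, $\Prob_*$ and $\E_*$ denote the true density of $\bY_{\bPhi}$ and the corresponding probability and expectation. Note that $p_*\ne p_{\bC^*}$ unless $\bSigma=\bI_m$. With $\bX_j$ the $j$th column of $\bX$, put
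\[
\eta=\|\bSigma-\bI_m\|_2,\qquad F_m=\|\bSigma-\bI_m\|_F^2,\qquad \xi=\max\{1,\max_j\|\bPhi\bX_j\|\}.
\]

\subsection{Assumptions}

The five assumptions are those of HGBG. Limits are taken as $n\to\infty$.

\medskip\noindent\textbf{Assumption 1 (Responses).} $Q$ does not depend on $n$.

\medskip\noindent\textbf{Assumption 2 (Truth).} $\bC^*=\bB^*\bA^{*\top}$, where $\bA^*\in\R^{Q\times R^*}$ has orthonormal columns, $1\le R^*\le Q$, and $\bB^*\in\R^{P\times R^*}$ vanishes outside $s^*$ rows, $1\le s^*=o(P)$. The entries of $\bC^*$ are bounded in absolute value by a constant $T$.

\medskip\noindent\textbf{Assumption 3 (Design).} $\max_j\|\bX_j\|^2=O(n)$.

\medskip\noindent\textbf{Assumption 4 (Sketch size).} $s^*\log P=o(m)$ and $m=o(n)$.

\medskip\noindent\textbf{Assumption 5 (Sketch accuracy).} $\eta=O(\sqrt{m/n})$.

\medskip\noindent These imply $P\to\infty$ and $\eta\to0$. Throughout, $n$ is large enough that $P\ge2$ and $4\eta\le1-\alpha$.

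\subsection{Fractional Posterior and Contraction Rate}

Put $\bDelta=\bX_{\bPhi}(\bC-\bC^*)$. The fractional posterior is
\begin{equation}\label{eq:post}
\Pi_\alpha(d\bC\mid\bY_{\bPhi})=\frac{\ell(\bC)\,\Pi_0(d\bC)}{\int\ell\,d\Pi_0},\qquad
\ell(\bC)=\left\{\frac{p_{\bC}(\bY_{\bPhi})}{p_{\bC^*}(\bY_{\bPhi})}\right\}^\alpha=e^{\alpha\langle\bW,\bDelta\rangle-\alpha\|\bDelta\|_F^2/2}.
\end{equation}
The rate considered by HGBG is
\[
\epsilon_m^2=\frac{QR^*+R^*s^*\log P}{m}.
\]
To express our bound in terms of this rate we use the following condition.

\medskip\noindent\textbf{Condition G (Growth).} $\log\xi=O(\log P)$ and $F_m=O(m\epsilon_m^2)$.

\medskip\noindent\textbf{Remark.} The original proof relies on stronger forms of both parts. Its prior mass bound comes from the setting $P\ge n$ of \citet{cbm}, where the first part follows from $\xi^2=O(n)$. It also applies Assumption~5 in the Frobenius norm, that is, as $F_m=O(m/n)$. The spectral bound, which is the one that Gaussian sketches satisfy, gives only $F_m\le m\eta^2=O(m^2/n)$.

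\subsection{Main Results}

All proofs are in the appendices. The first lemma contains everything we need about the prior.

\begin{lemma}[Deterministic lower bound for the denominator]\label{lem:den}
Under Assumption 2, there is a constant $c_0=c_0(Q,T)$ such that, for every value of the data,
\[
\int\ell\,d\Pi_0\ge e^{-K_m},\qquad K_m=(R^*s^*+Q)\log P+c_0s^*\log(2s^*\xi).
\]
\end{lemma}

Since this bound is not random, we can take expectations directly in (\ref{eq:post}).

\begin{lemma}[Exponential moment]\label{lem:mom}
Under Assumptions 1--5, with $H_m=K_m+QF_m/16$,
\[
\E_*\int e^{(1-\alpha-2\eta)D_\alpha(p_*,p_{\bC})}\,\Pi_\alpha(d\bC\mid\bY_{\bPhi})\le e^{H_m}.
\]
\end{lemma}

\begin{theorem}[Concentration in R\'enyi divergence]\label{thm:renyi}
Let Assumptions 1--5 hold. For $D\ge1$, $t>0$ and $\epsilon\ge\epsilon_m$, define
\[
U(\epsilon)=\left\{\bC:D_\alpha(p_*,p_{\bC})\ge\frac{D+3t}{1-\alpha}\,m\epsilon^2\right\}.
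\]
Then $\Pi_\alpha(U(\epsilon)\mid\bY_{\bPhi})\le e^{-tm\epsilon^2}$, with $\Prob_*$-probability at least
\[
1-e^{-(D-1+t)m\epsilon^2/4}\ \ge\ 1-\frac{16}{(D-1+t)^2m\epsilon^2},
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] $(D+t)m\epsilon^2\ge4H_m$.
\item[(ii)] Condition G holds, and either $\epsilon^2=M\epsilon_m^2$, or $\epsilon=\epsilon_m$ and $D+t\ge M$. Here $M\ge1$ is a constant independent of $n$, $D$, $t$ and $\alpha$.
\item[(iii)] $\epsilon=\epsilon_m$, $D$ and $t$ are fixed, $n$ is large, $s^*\to\infty$, $\log(s^*\xi)=o(\log P)$ and $F_m=o(m\epsilon_m^2)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} Case (i) needs only Assumptions 1--5, under which $H_m=O(s^*\log(nP)+m^2/n)$. Case (ii) is Theorem~5.3 of HGBG with its constant restored. Their argument needs such a constant too: the proof of their Lemma~5.2 ends by absorbing a prior mass $e^{-Km\epsilon_m^2}$, which requires $(1-\alpha)(D+t)\ge K$. Case (iii) gives the literal conclusion for every $D\ge1$ and $t>0$. It applies, for example, when $s^*\asymp\log P\asymp n^{1/5}$ and $m\asymp n^{1/2}$.

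\medskip\noindent\textbf{Remark.} One may prefer to measure the divergence from $p_{\bC^*}$. Since $D_\alpha(p_{\bC^*},p_{\bC})=\alpha\|\bDelta\|_F^2/2$, inequality (\ref{eq:pred}) below gives the same theorem for this loss, with $H_m=K_m$ and no condition on $F_m$.

\begin{theorem}[Concentration in Hellinger distance]\label{thm:hell}
Under Assumptions 1--5, for large $n$, all $D\ge1$ and $t\ge0$, and every value of the data,
\[
\Pi_\alpha\left(\frac1m h^2(p_*,p_{\bC})\ge\frac{D+3t}{2(1-\alpha)}\epsilon_m^2\ \Big|\ \bY_{\bPhi}\right)\le e^{-tm\epsilon_m^2}.
\]
\end{theorem}

\noindent\textbf{Remark.} This is Theorem~5.4 of HGBG. It holds simply because $h^2\le2$, so the substance lies in Theorem~\ref{thm:renyi}. That theorem also bounds the Hellinger affinity $1-h^2/2=e^{-D_{1/2}/2}$ from below, since (\ref{eq:two}) gives $D_{1/2}=(1+o(1))D_\alpha/(2\alpha)$ uniformly in $\bC$.

\medskip
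The last result shows that neither part of Condition G, nor the constant $M$, can be deleted from case (ii).

\begin{proposition}[The qualifications are needed]\label{prop:need}
Fix $\alpha\in(0,1)$. In each of the following cases there is a sequence of models satisfying Assumptions 1--5 for which $\Pi_\alpha(U(\epsilon_m)\mid\bY_{\bPhi})\to1$ in probability:
\begin{enumerate}
\item[(a)] for all fixed $D,t$, although $\log\xi=O(\log P)$;
\item[(b)] for all fixed $D,t$, although $F_m=0$;
\item[(c)] for any one prescribed pair $D,t$, although $F_m=0$ and $\log n=O(\log P)$.
\end{enumerate}
The failures in (b) and (c) also occur for the Gaussian sketch, with $F_m\to0$ in probability.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Concentration of the \emph{BayesVFLReg} fractional posterior follows from a minorization of the prior by a measure with the correct mean. The resulting bound separates the cost $K_m$ of the prior from the cost $F_m$ of ignoring the covariance of the sketched errors. It degenerates as $\alpha\to1$, and we make no claim about the rate of the ordinary posterior.

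\appendix

\section{Theoretical Guarantees: Proofs}\label{app:proofs}

\noindent\underline{\textbf{Proof of Lemma~\ref{lem:den}}}\\
Pad $\bA^*$ and $\bB^*$ with zero columns so that each has $Q$ columns. Then $\bB^*$ vanishes outside a set $S$ of $k=R^*s^*$ positions, $\|\bA^*\|_F^2\le Q$, and $\|\bB^*\|_F^2=\|\bC^*\|_F^2\le s^*QT^2$. Put $\delta=1/(2Qs^*\xi)\le1/2$.

\medskip\noindent\textbf{Step 1: Restrict the scales.} The law $\nu$ is invariant under $x\mapsto1/x$. Its density is at least $1/\pi$ on $(0,1]$ and at most $2/(\pi x^2)$ everywhere. Hence, for $0<x\le1$ and $P\ge2$,
\[
\nu\left[\tfrac1x,\tfrac2x\right]=\nu\left[\tfrac x2,x\right]\ge\frac x7,\qquad
\nu[0,P]\ge1-\frac2{\pi P}\ge e^{-1/P},\qquad
\frac{\int_0^P\lambda^2\,d\nu}{\nu[0,P]}\le\frac{2P/\pi}{1-1/\pi}\le P.
\]
Let $\mathcal G$ be the event that $\delta/(2P)\le\tau_q\le\delta/P$ for all $q$, that $1\le\sigma_{p,q}\le2$ on $S$, and that $\lambda_{p,q}\le P$ off $S$. Conditioning first on the $\tau_q$ gives
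\begin{equation}\label{eq:scales}
\Pi_0(\mathcal G)\ge e^{-Q}\left(\frac{\delta}{14P}\right)^{k+Q},\qquad
\E(\sigma_{p,q}^2\mid\mathcal G)\le\frac{\delta^2}{P}\quad\text{for }(p,q)\notin S.\tag{S1}
\end{equation}

\noindent\textbf{Step 2: Recenter.} For $1\le\sigma\le2$ and real $x,b$, we have $x^2/(2\sigma^2)\le b^2+(x-b)^2\le b^2+(x-b)^2/(2\delta^2)$. In terms of normal densities,
\begin{equation}\label{eq:shift}
N(x\mid0,\sigma^2)\ge\frac\delta2\,e^{-b^2}N(x\mid b,\delta^2).\tag{S2}
\end{equation}
Define a probability measure $\rho$ as follows. Condition the prior on $\mathcal G$. Then replace the $Q^2$ entries of $\bA$, and the $k$ entries of $\bB$ in $S$, by independent normals with variance $\delta^2$ centered at their true values. Applying (\ref{eq:shift}) to each replaced entry, given the scales, shows that
\[
\Pi_0\ge w\rho,\qquad w=\Pi_0(\mathcal G)\,(\delta/2)^{k+Q^2}e^{-\|\bA^*\|_F^2-\|\bB^*\|_F^2}.
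\]

\noindent\textbf{Step 3: Average.} Under $\rho$, the matrices $\bA$ and $\bB$ are independent, have means $\bA^*$ and $\bB^*$, and have uncorrelated entries. So
\[
\bDelta=\bX_{\bPhi}(\bB-\bB^*)\bA^\top+\bX_{\bPhi}\bB^*(\bA-\bA^*)^\top
\]
is a sum of two centered, uncorrelated terms. By (\ref{eq:scales}), the variances of the entries of $\bB$ sum to at most $(k+Q)\delta^2$. Each column of $\bA$ has expected squared norm at most $1+Q\delta^2\le2$. Also $\|\bX_{\bPhi}\bB^*\|_F^2\le s^*\xi^2\|\bB^*\|_F^2$, since only $s^*$ columns of $\bX_{\bPhi}$ contribute. Therefore
\[
\E_\rho\bDelta=\bzero,\qquad
\E_\rho\|\bDelta\|_F^2\le2\xi^2(k+Q)\delta^2+Q\delta^2\|\bX_{\bPhi}\bB^*\|_F^2\le1+T^2 .
\]
By Jensen's inequality, for every $\bW$,
\[
\int\ell\,d\Pi_0\ge w\exp\left\{\alpha\langle\bW,\E_\rho\bDelta\rangle-\frac\alpha2\E_\rho\|\bDelta\|_F^2\right\}\ge we^{-1-T^2}.
\]
The negative logarithm of the right side is at most
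\[
(k+Q)\log P+(k+Q^2)\log(28/\delta^2)+2Q+s^*QT^2+1+T^2,
\]
which is at most $K_m$ for a suitable $c_0(Q,T)$. \hfill$\blacksquare$

\bigskip\noindent\underline{\textbf{Proof of Lemma~\ref{lem:mom}}}\\
\textbf{Step 1: Prediction loss.} Put $\gamma=\alpha(1-\alpha-\alpha\eta)/2\in(0,1/8]$. The variable $\langle\bW,\bDelta\rangle$ is centered normal with variance at most $(1+\eta)\|\bDelta\|_F^2$, so $\E_*\ell(\bC)\le e^{-\gamma\|\bDelta\|_F^2}$. By Lemma~\ref{lem:den} and Fubini's theorem,
\begin{equation}\label{eq:pred}
\E_*\int e^{\gamma\|\bDelta\|_F^2}\,\Pi_\alpha(d\bC\mid\bY_{\bPhi})\le e^{K_m}\int e^{\gamma\|\bDelta\|_F^2}\,\E_*\ell(\bC)\,\Pi_0(d\bC)\le e^{K_m}.\tag{S3}
\end{equation}

\noindent\textbf{Step 2: R\'enyi divergence.} Completing the square gives the standard formula
\begin{align*}
D_\alpha\bigl(N(0,1+u),N(\mu,1)\bigr)
&=\frac{\alpha\mu^2}{2\{1+(1-\alpha)u\}}+\frac{\log\{1+(1-\alpha)u\}}{2(1-\alpha)}-\frac{\log(1+u)}2\\
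&=\frac\alpha2\left[\frac{\mu^2}{1+(1-\alpha)u}+\int_0^u\frac{x\,dx}{(1+x)\{1+(1-\alpha)x\}}\right].
\end{align*}
For $|u|\le\eta$, both denominators in the bracket lie between $(1-\eta)^2$ and $(1+\eta)^2$. In an eigenbasis of $\bSigma$, the densities $p_*$ and $p_{\bC}$ are products of $mQ$ univariate normals, and $D_\alpha$ is additive. Summing gives
\begin{equation}\label{eq:two}
(1-\eta)^2D_\alpha(p_*,p_{\bC})\le\frac\alpha2\left(\|\bDelta\|_F^2+\frac{QF_m}2\right)\le(1+\eta)^2D_\alpha(p_*,p_{\bC}).\tag{S4}
\end{equation}
Since $1-\alpha-2\eta\le(1-\eta)^2(1-\alpha-\alpha\eta)$, the first inequality yields
\[
(1-\alpha-2\eta)D_\alpha(p_*,p_{\bC})\le\gamma\|\bDelta\|_F^2+QF_m/16 .
\]
Now apply (\ref{eq:pred}). \hfill$\blacksquare$

\bigskip\noindent\underline{\textbf{Proof of Theorem~\ref{thm:renyi}}}\\
Put $L=m\epsilon^2\ge1$ and $\theta=1-2\eta/(1-\alpha)\ge1/2$. On $U(\epsilon)$, the integrand in Lemma~\ref{lem:mom} is at least $e^{\theta(D+3t)L}$. Markov's inequality gives
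\[
\Prob_*\left\{\Pi_\alpha(U(\epsilon)\mid\bY_{\bPhi})>e^{-tL}\right\}\le\exp\{H_m+tL-\theta(D+3t)L\}.
\]
In case (i), the exponent is at most $H_m-(D+t)L/2\le-(D+t)L/4$. Under Condition G, since $s^*\le P$, there is a constant $M\ge1$ with $4H_m\le Mm\epsilon_m^2$. Thus case (ii) is contained in case (i). In case (iii), $H_m/L\to1$ and $\theta\to1$, so the exponent is $-(D-1+2t+o(1))L$.

In each case the exponent is at most $-(D-1+t)L/4$. The second probability bound follows from $e^{-x}\le x^{-2}$ and $L\ge1$. \hfill$\blacksquare$

\bigskip\noindent\underline{\textbf{Proof of Theorem~\ref{thm:hell}}}\\
Since $h^2\le2$, the set in question is empty once $m\epsilon_m^2>4$. This holds for large $n$, because $m\epsilon_m^2\ge\log P\to\infty$. \hfill$\blacksquare$

\section{Counterexamples}\label{app:examples}

\noindent\underline{\textbf{Proof of Proposition~\ref{prop:need}}}\\
Take $Q=R^*=s^*=1$ and $\bC^*=(1,0,\dots,0)^\top$, so that $m\epsilon_m^2=1+\log P$.

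\medskip\noindent\textbf{Step 1: Part (a).} Let $P=n$, $m=\lceil n^{3/4}\rceil$ and $\bPhi=(1+\sqrt{m/n})^{1/2}[\bI_m:\bzero]$. Take any $\bX$ satisfying Assumption~3. Then Assumptions 1--5 hold and $F_m=m^2/n\ge\sqrt n$. By (\ref{eq:two}), $D_\alpha(p_*,p_{\bC})\ge\alpha\sqrt n/16$ for all $\bC$. So $U(\epsilon_m)$ is eventually the whole parameter space.

\medskip\noindent\textbf{Step 2: The design for (b) and (c).} Let $m=\lceil n^{1/3}\rceil$, $3\le P\le m$ with $P\to\infty$, and $\bPhi=[\bI_m:\bzero]$. Put $a=\{(\log m)/8\}^{1/2}$. Let the only nonzero entries of $\bX$ be $X_{1,1}=a$ and $X_{2,2}=X_{3,3}=\sqrt m$. Assumptions 1--5 hold, $F_m=0$, and
\[
\bDelta=\bV\bu,\qquad \bu=\bigl(a(c_1-1),\sqrt m\,c_2,\sqrt m\,c_3\bigr)^\top,
\]
where $c_j$ are the entries of $\bC$ and $\bV$ consists of the first three columns of $\bPhi$.

For the Gaussian sketch, multiply $\bX$ and $\bV$ by $\sqrt{n/m}$. Assumption~3 still holds, and $\E F_m=m(m+1)/n\to0$. With probability at least $1-2e^{-m/2}$, all singular values of $\bPhi$ lie within $2\sqrt{m/n}$ of one \citep[Corollary~5.35]{vershynin}, which gives Assumption~5.

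For either sketch, $\bV^\top\bV\to\bI_3$ in probability, and $\bv=\bV^\top\bW$ is bounded in probability. Work on the event that the eigenvalues of $\bV^\top\bV$ lie in $[3/4,3/2]$. Since $|\langle\bv,\bu\rangle|\le2\|\bv\|^2+\|\bu\|^2/8$,
\[
J^{-1}e^{-\|\bu\|^2}\le\ell(\bC)\le Je^{-\alpha\|\bu\|^2/4},\qquad J=e^{2\|\bv\|^2}.
\]

\noindent\textbf{Step 3: The posterior misses the signal.} Below, $\lesssim$ and $\gtrsim$ hide constants depending only on $\alpha$. Under the prior, $c_j=A\tau\lambda_jz_j$, where $A$ and the $z_j$ are standard normal and all factors are independent. The event that $\tau\le m^{-1/2}$ and $\max_{j\le3}|A\lambda_jz_j|\le1$ has probability $\gtrsim m^{-1/2}$. On it, $\|\bu\|^2\le a^2+O(1)$. Hence
\[
\int\ell\,d\Pi_0\gtrsim J^{-1}m^{-5/8}.
\]
On the other hand, $e^{-\alpha\|\bu\|^2/4}\lesssim|u_2u_3|^{-3/4}$, so
\[
\int_{|c_1|\ge1/2}\ell\,d\Pi_0\lesssim Jm^{-3/4}\int\left|\frac{c_1}{c_2c_3}\right|^{3/4}d\Pi_0
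=Jm^{-3/4}\,\E\left|\frac{\lambda_1z_1}{A\tau\lambda_2z_2\lambda_3z_3}\right|^{3/4}.
\]
The last expectation is a finite constant, because normal and half-Cauchy variables have finite absolute moments of orders $\pm3/4$. Thus $\Pi_\alpha(|c_1|\ge1/2\mid\bY_{\bPhi})\lesssim J^2m^{-1/8}\to0$ in probability.

If $|c_1|<1/2$, then $\|\bDelta\|_F^2\ge3a^2/16$, and (\ref{eq:two}) gives $D_\alpha(p_*,p_{\bC})\ge\alpha(\log m)/100$ for large $n$. Such $\bC$ lie in $U(\epsilon_m)$ as soon as
\[
\alpha(1-\alpha)\log m\ge100(D+3t)(1+\log P).
\]
For (b), take $P=\lceil\log m\rceil$. For (c), take $P=\lceil m^\kappa\rceil$ with $\kappa=\alpha(1-\alpha)/\{200(D+3t)\}$. \hfill$\blacksquare$

\end{document}
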